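\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{res}{Result}
\newtheorem{hyp}{Assumption}
\newtheorem{appxlem}{Lemma}[section]
\newtheorem{appxhyp}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\EJ}{\mathbb{E}_J}
\newcommand{\Xd}{\ddot{X}}
\newcommand{\wh}{\widehat}
\newcommand{\QED}{\par\medskip\noindent\textbf{Q.E.D.}}

\title{A Short Proof of the Limit Theorem for\\ Regressions on Value-Added}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long-run outcomes are often regressed on leave-year-out estimates of teacher value added (VA). The main theorem of \citet{deeb} gives the asymptotic distribution of the resulting coefficient and a consistent estimator of its variance. Its proof relies on the general theory of nonlinear generalized method of moments (GMM) estimators. In this paper, I prove the full theorem from least squares algebra and the i.i.d.\ limit theorems. I show that the estimation error is exactly a linear combination of three sample averages of mean-zero variables, with convergent weights. The proof needs no uniform law of large numbers, Taylor expansion, or partitioned inversion. It also reduces the five terms of the variance formula to three.
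\end{abstract}

\section{Introduction}

Economists often measure the long-run importance of teachers by regressing students' adult outcomes on estimated VA \citep{cfr1,cfr2}. This takes four regressions. Two remove covariates from test scores and outcomes, a third predicts a teacher's residual scores in each year from her other years, and a fourth regresses the residual outcome on that prediction. Theorem 1 of \citet{deeb} shows that the final coefficient is asymptotically normal, with a variance that reflects all four regressions, and that the plug-in estimator of this variance is consistent. In this paper, I give an elementary proof of both statements.\medskip

The original proof stacks the four regressions into one nonlinear GMM problem. It checks the hypotheses of Theorems 2.6, 3.4, and 4.5 of \citet{nm}, which rest on uniform convergence and a mean value expansion. This yields the joint distribution of all the estimators, and the coefficient of interest is then extracted by inverting a Jacobian with four block rows.\medskip

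The idea of the present proof is to use the normal equations of the third regression before taking any limit. They turn the last regression into an instrumental variables (IV) regression whose error does not involve the prediction weights. Substituting the closed forms of the first two regressions then gives the estimation error with no remainder.\medskip

The argument has three parts. First, I derive this exact formula. Asymptotic normality follows from one use of the central limit theorem, and neither a limit distribution nor a rate is needed for the prediction weights. Second, I show that the resulting variance equals Deeb's, by a cancellation within the five-term formula. Third, I prove that the variance estimator is consistent. The moment functions are polynomials in the parameters, so it suffices to apply the law of large numbers to their finitely many coefficients. The only limit theorems used are the i.i.d.\ strong law, the i.i.d.\ central limit theorem, and Slutsky's lemma.\medskip

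This paper is related to three strands of work. The closest is \citet{deeb}, to whom the model and the theorem are due. The link with IV is also known. \citet{cfr2} give an IV argument for identification. Deeb rewrites the population moments in IV form (Section 2.3.2) in order to build a more efficient estimator, and obtains valid inference from two-stage least squares (2SLS) under random assignment without covariates (Result 3). I use the sample version of this link to prove the main theorem itself, with estimated covariate coefficients. Deeb's separate results on efficiency and on VA as a dependent variable are not revisited.\medskip

Second, the paper draws on the literature on generated regressors. The stacking approach is due to \citet{newey}, while direct substitution of a linear first step follows \citet{pagan} and \citet[Chapter 12]{hansen}. It is a textbook fact that estimating the first stage of 2SLS has no first-order effect. \citet[Appendix 6A]{wooldridge} treats 2SLS with generated regressors and instruments by mean value expansions, under a conditional mean restriction that makes estimation of the instruments negligible. That restriction is not assumed here, and the estimated instruments contribute a term to the variance.\medskip

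Third, recent papers study regressions on VA in other settings. \citet{cgk} consider noisy measures with known standard errors, and \citet{xie} and \citet{huang} let the number of observations per teacher grow. I am not aware of a later proof of Deeb's theorem.\medskip

Section 2 presents the model and the results, and Section 3 concludes. Appendix \ref{app:reg} lists the regularity conditions and Appendix \ref{app:proofs} contains all proofs.

\section{Using Leave-Year-Out Value Added as a Regressor}

\subsection{Setup}

Each of $J$ teachers is observed for $T\geq2$ years, and $J\to\infty$ with $T$ fixed. I drop the teacher index and write $\EJ$ for the average over teachers. Averaging within classes and stacking over years, test scores and earnings satisfy
\begin{equation}
R^{obs}=X\beta_0+\mu+\epsilon,\qquad Y^{obs}=X\beta_0^Y+\kappa_0\mu+\eta,
\end{equation}
where $X$ is a $T\times K$ matrix of covariates, $\mu\in\mathbb{R}^T$ is the teacher's VA, and $\epsilon,\eta\in\mathbb{R}^T$ are unobserved. The parameter of interest is $\kappa_0$. Let $\Xd$ be $X$ with the teacher's mean over years removed. Demeaning is an orthogonal projection, so $\Xd'\ddot v=\Xd'v$ for every $v\in\mathbb{R}^T$.\medskip

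Define the residuals $R(\beta)=R^{obs}-X\beta$ and $Y(\beta^Y)=Y^{obs}-X\beta^Y$. Row $t$ of the $T\times(T-1)$ matrix $W(\beta)$ is built from the residual scores of the years $s\neq t$:
\begin{equation*}
W(\beta)=\big(L_1R(\beta),\dots,L_{T-1}R(\beta)\big),
\end{equation*}
where the $L_k$ are fixed $T\times T$ matrices with zero diagonal. This is Deeb's $\boldsymbol{R}_j^{(-t)}$, whether the other years are listed one by one or grouped by $|s-t|$. With $L_\phi=\sum_k\phi_kL_k$, we have $W(\beta)\phi=L_\phi R(\beta)$.\medskip

Let $R$, $Y$, and $W$ denote these quantities at $(\beta_0,\beta_0^Y)$. The best linear predictor of $R$ from other years is $\mu^*=W\phi_0$, where $\phi_0=\E[W'W]^{-1}\E[W'R]$. Finally, let
\begin{equation*}
u=Y-\kappa_0R=\eta-\kappa_0\epsilon,\qquad Q=\E[\Xd'\Xd],\qquad D=\E[\mu^{*\prime}\mu^*].
\end{equation*}

\subsection{Identification}

The following restrictions are implied by Assumptions 1 and 2 of \citet{deeb}.

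\begin{hyp}\label{hyp:model}~
\begin{enumerate}
\item $\E[\epsilon_t\mid\mu]=0$ for all $t$, and $\E[\eta_t\mid\mu_s]=0$ for all $s\neq t$.
\item $(\epsilon_t,\eta_t)$ and $(\epsilon_s,\eta_s)$ are independent for all $s\neq t$.
\item $\E[\Xd'\mu]=\E[\Xd'\epsilon]=\E[\Xd'\eta]=0$.
\end{enumerate}
\end{hyp}

As in Deeb, who treats uncorrelatedness as a weakening of mean independence, point 1 is understood to include the existence of the cross moments $\E[\mu_s\epsilon_t]$ and $\E[\mu_s\eta_t]$ for $s\neq t$. Assumption \ref{hyp:reg} in the appendix adds i.i.d.\ sampling and Deeb's moment and rank conditions.

\begin{res}\label{res:S}
Under Assumptions \ref{hyp:model} and \ref{hyp:reg}, the vector $S$ that stacks $W'u$, $\Xd'R$, and $\Xd'u$ has mean zero and finite variance.
\end{res}

In particular $\E[\mu^{*\prime}Y]=\kappa_0\E[\mu^{*\prime}R]=\kappa_0D$, which identifies $\kappa_0$.

\subsection{Estimation and Inference}

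Let $\theta=(\beta,\phi,\beta^Y,\kappa)$, with true value $\theta_0$. The vector $m(\theta)$ stacks the moment functions of the four regressions:
\begin{align*}
m_1(\theta)&=\Xd'R(\beta), & m_2(\theta)&=W(\beta)'\big(R(\beta)-W(\beta)\phi\big),\\
m_3(\theta)&=\Xd'Y(\beta^Y), & g(\theta)&=\phi'W(\beta)'\big(Y(\beta^Y)-\kappa W(\beta)\phi\big).
\end{align*}
The multi-step OLS estimator $\wh\theta$ solves $\EJ[m(\wh\theta)]=0$. Write $\wh R$, $\wh Y$, and $\wh W$ for the estimated versions of $R$, $Y$, and $W$, and let
\begin{equation*}
\wh\mu=\wh W\wh\phi,\qquad \wh Q=\EJ[\Xd'\Xd],\qquad \wh D=\EJ[\wh\mu'\wh\mu].
\end{equation*}
I say that the sample has \emph{full rank} if $\wh Q$, $\EJ[\wh W'\wh W]$, and $\wh D$ are invertible. Solving the equations one after another then gives a unique $\wh\theta$. In other samples the estimators may be defined arbitrarily.

\subsubsection{An Exact Formula for the Estimation Error}

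The next result is purely algebraic.

\begin{res}\label{res:exact}
In every sample with full rank,
\begin{equation}\label{eq:exact}
\wh D\,(\wh\kappa-\kappa_0)=\wh\phi'\,\EJ[W'u]-a_J\wh Q^{-1}\,\EJ[\Xd'R]-b_J\wh Q^{-1}\,\EJ[\Xd'u],
\end{equation}
where $a_J=\EJ[u'L_{\wh\phi}X]$ and $b_J=\EJ[\wh\mu'X]$.
\end{res}

The right side of \eqref{eq:exact} is linear in $\EJ[S]$, so only the limits of its weights matter. Replacing the weights by those limits gives the average of
\begin{equation}\label{eq:xi}
\xi=\mu^{*\prime}u-aQ^{-1}\Xd'R-bQ^{-1}\Xd'u,\qquad a=\E[u'L_{\phi_0}X],\quad b=\E[\mu^{*\prime}X].
\end{equation}
The first term is the usual 2SLS term. The second comes from removing covariates from the instruments, and the third from removing them from the outcome and the current year's score.

\subsubsection{Limit Distribution and Variance Estimation}

I now state the theorem in Deeb's notation, with all functions evaluated at $\theta_0$. Let $G_x=\E[\nabla_xg]$ for $x\in\{\beta,\phi,\beta^Y,\kappa\}$, so that $G_\kappa=-D$. Let $M_{2\beta}=\E[\nabla_\beta m_2]$ and $M_{2\phi}=\E[\nabla_\phi m_2]=-\E[W'W]$, and set
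\begin{equation*}
\psi_1=Q^{-1}m_1,\qquad\psi_2=-M_{2\phi}^{-1}m_2,\qquad\psi_3=Q^{-1}m_3.
\end{equation*}
Deeb's variance is $\sigma^2=G_\kappa^{-2}\,\E[\Gamma^2]$, where
\begin{equation}\label{eq:five}
\Gamma=g+G_{\beta^Y}\psi_3+G_\phi\psi_2+G_\beta\psi_1-G_\phi M_{2\phi}^{-1}M_{2\beta}\psi_1.
\end{equation}
The estimator $\wh\sigma^2$ replaces $\E$ by $\EJ$ and $\theta_0$ by $\wh\theta$ throughout. For $G_\phi$, Deeb also suggests the estimator
\begin{equation}\label{eq:Ghat}
\wh G_\phi=-\wh\kappa\,\wh\phi'\,\EJ[\wh W'\wh W],
\end{equation}
and the theorem holds for either choice.

\begin{thm}\label{thm:main}
Under Assumptions \ref{hyp:model} and \ref{hyp:reg}:
\begin{enumerate}
\item $\sqrt J(\wh\kappa-\kappa_0)\rightsquigarrow\mathcal N(0,\sigma^2)$.
\item $\wh\sigma^2\to\sigma^2$ almost surely, and hence in probability.
\item $\Gamma=\xi$, so that $\sigma^2=\E[\xi^2]/D^2$.
\end{enumerate}
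The same conclusions hold if $\wh\theta$ is the GMM estimator minimizing $\|\EJ[m(\theta)]\|$ over a compact set $\Theta$ with $\theta_0$ in its interior.
\end{thm}

Points 1 and 2 are Theorem 1 of \citet{deeb}. The cancellation in point 3 also holds in the sample, so the standard error can be computed without forming $M_{2\beta}$ or $\psi_2$.

\begin{cor}\label{cor:se}
Suppose that the sample has full rank and \eqref{eq:Ghat} is used. Then $\wh\sigma^2=\EJ[\wh\xi^{\,2}]/\wh D^2$, where $\wh u=\wh Y-\wh\kappa\wh R$ and
\begin{equation*}
\wh\xi=\wh\mu'\wh u-\EJ[\wh u'L_{\wh\phi}X]\,\wh Q^{-1}\Xd'\wh R-\EJ[\wh\mu'X]\,\wh Q^{-1}\Xd'\wh u.
\end{equation*}
\end{cor}

\section{Conclusion}

The error of the multi-step OLS estimator is an exact linear combination of three averages of mean-zero variables. Deeb's theorem follows from this identity and the classical limit theorems for i.i.d.\ data. The identity also explains the correction to the standard errors. Using the IV residual $\wh Y-\wh\kappa\wh R$ in place of the OLS residual accounts for the estimated prediction weights, and the two remaining terms account for the estimated covariate coefficients.

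\appendix

\section{Regularity Conditions}\label{app:reg}

\begin{appxhyp}\label{hyp:reg}~
\begin{enumerate}
\item $(X,\mu,\epsilon,\eta)$ is i.i.d.\ across teachers.
\item $Q$ and $\E[W'W]$ are finite and invertible, and $D>0$.
\item $\E\|m(\theta)\|^2<\infty$ for each $\theta$ in some neighborhood of $\theta_0$.
\end{enumerate}
\end{appxhyp}

Each point is implied by the hypotheses of Deeb's theorem. In Deeb's numbering, point 1 follows from Assumption F.1(3), point 2 from Assumptions 2(1) and F.2(3), and point 3 from Assumptions F.1(1) and F.2(4).\medskip

Let $\mathcal P$ be the set of polynomials in $\theta$ whose coefficients are square-integrable functions of one teacher's data. It is closed under addition, differentiation, and multiplication by nonrandom polynomials. A vector or matrix is said to be in $\mathcal P$ if its entries are.

\begin{appxlem}\label{lem:poly}
Under Assumption \ref{hyp:reg}:
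\begin{enumerate}
\item $m\in\mathcal P$.
\item If $p,q\in\mathcal P$ are scalar and $\theta_J\to\theta_0$ almost surely, then $\EJ[p(\theta_J)q(\theta_J)]\to\E[p(\theta_0)q(\theta_0)]$ almost surely. This includes the case $q=1$.
\end{enumerate}
\end{appxlem}

\section{Proofs}\label{app:proofs}

The proofs use the function
\begin{equation}\label{eq:f}
f(\theta)=g(\theta)-\kappa\phi'm_2(\theta)=\phi'W(\beta)'\big(Y(\beta^Y)-\kappa R(\beta)\big).
\end{equation}
Limits written with $\to$ hold almost surely.

\subsection{Proof of Lemma \ref{lem:poly}}

Each entry of $m$ is a polynomial of degree at most two in each coordinate of $\theta$. Take a product grid $V$ with three values per coordinate inside the neighborhood of Assumption \ref{hyp:reg}. Lagrange interpolation gives $m(\theta)=\sum_{v\in V}\ell_v(\theta)\,m(v)$ with nonrandom polynomials $\ell_v$. Each $m(v)$ is square-integrable, which proves point 1.

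For point 2, write $pq$ as a finite sum of monomials $\sum_\alpha c_\alpha\theta^\alpha$. The $c_\alpha$ are integrable by the Cauchy--Schwarz inequality, so the strong law gives $\sum_\alpha\EJ[c_\alpha]\theta_J^\alpha\to\sum_\alpha\E[c_\alpha]\theta_0^\alpha$.
\QED

\subsection{Proof of Result \ref{res:S}}

Since $L_k$ has zero diagonal, entry $k$ of $W'u$ is a linear combination of the products $R_su_t$ with $s\neq t$. For these,
\begin{equation*}
\E[R_su_t]=\E[\mu_s(\eta_t-\kappa_0\epsilon_t)]+\E[\epsilon_s]\,\E[\eta_t-\kappa_0\epsilon_t]=0,
\end{equation*}
where the first equality uses point 2 of Assumption \ref{hyp:model} and the second uses point 1. Point 3 gives $\E[\Xd'R]=\E[\Xd'u]=0$. Finally, the blocks of $S$ are the values at $\theta_0$ of $(\nabla_\phi f)'$, $m_1$, and $m_3-\kappa m_1$, which are in $\mathcal P$.
\QED

\subsection{Proof of Result \ref{res:exact}}

The two covariate regressions give
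\begin{equation}\label{eq:betas}
\wh\beta-\beta_0=\wh Q^{-1}\EJ[\Xd'R],\qquad\wh\beta^Y-\beta_0^Y=\wh Q^{-1}\EJ[\Xd'(u+\kappa_0R)],
\end{equation}
and therefore
\begin{equation}\label{eq:sub}
\wh Y-\kappa_0\wh R=u-X\wh Q^{-1}\EJ[\Xd'u],\qquad
\wh\mu=W\wh\phi-L_{\wh\phi}X\wh Q^{-1}\EJ[\Xd'R].
\end{equation}
The equation $\wh\phi'\EJ[m_2(\wh\theta)]=0$ says that $\wh D=\EJ[\wh\mu'\wh R]$, and the equation $\EJ[g(\wh\theta)]=0$ says that $\wh D\wh\kappa=\EJ[\wh\mu'\wh Y]$. Hence
\begin{align*}
\wh D(\wh\kappa-\kappa_0)&=\EJ[\wh\mu'(\wh Y-\kappa_0\wh R)]\\
&=\EJ[u'\wh\mu]-b_J\wh Q^{-1}\EJ[\Xd'u]\\
&=\wh\phi'\EJ[W'u]-a_J\wh Q^{-1}\EJ[\Xd'R]-b_J\wh Q^{-1}\EJ[\Xd'u],
\end{align*}
where the last two equalities substitute the two halves of \eqref{eq:sub} in turn.
\QED

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1: the limit distribution.}
The strong law gives $\wh Q\to Q$ and $\EJ[S]\to0$, so $\wh\beta\to\beta_0$ and $\wh\beta^Y\to\beta_0^Y$ by \eqref{eq:betas}. Both $W(\beta)'W(\beta)=-\nabla_\phi m_2$ and $W(\beta)'R(\beta)=m_2-(\nabla_\phi m_2)\phi$ are in $\mathcal P$. Lemma \ref{lem:poly} then gives
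\begin{equation*}
\wh\phi=\EJ[\wh W'\wh W]^{-1}\EJ[\wh W'\wh R]\to\phi_0,\qquad\wh D=\wh\phi'\EJ[\wh W'\wh W]\wh\phi\to D,
\end{equation*}
and almost surely the sample has full rank for all large $J$.

Next let $A(\theta)=(Y(\beta^Y)-\kappa R(\beta))'L_\phi X$ and $B(\theta)=\phi'W(\beta)'X$. Differentiating \eqref{eq:f}, with $W(\beta)\phi=L_\phi R(\beta)$, gives
\begin{equation}\label{eq:df}
\nabla_{\beta^Y}f=-B,\qquad\nabla_\beta f=\kappa B-A.
\end{equation}
Thus $A,B\in\mathcal P$, and the lemma yields
\begin{equation*}
a_J=\EJ[A(\beta_0,\wh\phi,\beta_0^Y,\kappa_0)]\to a,\qquad b_J=\EJ[B(\wh\beta,\wh\phi,\beta_0^Y,\kappa_0)]\to b.
\end{equation*}
Result \ref{res:exact} now reads $\wh\kappa-\kappa_0=w_J\EJ[S]$, with row vectors $w_J\to w=D^{-1}(\phi_0',-aQ^{-1},-bQ^{-1})$. In particular $\wh\kappa\to\kappa_0$, so $\wh\theta\to\theta_0$. Since $wS=\xi/D$, Result \ref{res:S}, the central limit theorem, and Slutsky's lemma give
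\begin{equation*}
\sqrt J(\wh\kappa-\kappa_0)\rightsquigarrow\mathcal N\big(0,\E[\xi^2]/D^2\big).
\end{equation*}

\paragraph{Step 2: the two variance formulas agree.}
Differentiate $g=f+\kappa\phi'm_2$ at $\theta_0$ and take expectations, which exist by Lemma \ref{lem:poly}:
\begin{equation}\label{eq:G}
G_{\beta^Y}=-b,\qquad G_\beta=\kappa_0b-a+\kappa_0\phi_0'M_{2\beta},\qquad G_\phi=\kappa_0\phi_0'M_{2\phi}.
\end{equation}
The first two identities use \eqref{eq:df}. The third uses $\E[\nabla_\phi f]=\E[u'W]=0$ and $\E[m_2]=0$, the latter being the definition of $\phi_0$. Hence $G_\phi M_{2\phi}^{-1}=\kappa_0\phi_0'$, the terms in $M_{2\beta}$ cancel from \eqref{eq:five}, and
\begin{equation}\label{eq:cancel}
\Gamma=(g-\kappa_0\phi_0'm_2)-b\psi_3+(\kappa_0b-a)\psi_1=\mu^{*\prime}u-a\psi_1-b(\psi_3-\kappa_0\psi_1)=\xi.
\end{equation}
As $G_\kappa=-D$, this proves points 1 and 3.

\paragraph{Step 3: the variance estimator.}
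By \eqref{eq:five}, $\Gamma/G_\kappa=\lambda\,m(\theta_0)$, where the row vector $\lambda$ is a function of $Q$, $M_{2\beta}$, $M_{2\phi}$, and the $G_x$. This function is continuous wherever $Q$, $M_{2\phi}$, and $G_\kappa$ are invertible. Up to sign, each of its arguments is the expectation of a block of $\nabla_\theta m\in\mathcal P$, so its sample version converges by Lemma \ref{lem:poly}. The alternative \eqref{eq:Ghat} converges to $G_\phi$ by Step 1 and \eqref{eq:G}. In both cases $\wh\lambda\to\lambda$. Applying the lemma to products of entries of $m$,
\begin{equation*}
\wh\sigma^2=\wh\lambda\,\EJ[m(\wh\theta)m(\wh\theta)']\,\wh\lambda'\to\lambda\,\E[m(\theta_0)m(\theta_0)']\,\lambda'=\sigma^2,
\end{equation*}
which is point 2.

Finally, by Step 1, almost surely for all large $J$ the multi-step OLS estimator lies in $\Theta$ and is the only zero of $\EJ[m(\theta)]$. It then equals the GMM estimator.
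\QED

\subsection{Proof of Corollary \ref{cor:se}}

The first two identities in \eqref{eq:G} are averages of identities valid for every teacher and every $\theta$. They therefore hold with $(\EJ,\wh\theta)$ in place of $(\E,\theta_0)$. The sample version of the third is \eqref{eq:Ghat}. The computation \eqref{eq:cancel} then gives $\wh\Gamma=\wh\xi$ for every teacher, and $\wh G_\kappa=-\wh D$.
\QED

\end{document}
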